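# A Simpler Proof of the Model-Based Interpretation of Classical Agglomerative Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a simpler proof of the theorem of Kamvar, Klein and Manning (2002) that Ward's method, single-link, complete-link, and squared-distance group-average each greedily maximize a classification likelihood or a lower bound on one. First, we show that the complete-link and group-average results are the same inequality, which needs no Euclidean geometry, and that the single-link result is a count of edges. Second, we recover the original constants, improve the one for group-average by a factor of two, and extend the argument to group-average with non-squared distances.

## 1. Introduction

An agglomerative clustering algorithm starts from singletons and repeatedly merges two clusters. The classical algorithms choose the closest pair, while model-based algorithms choose the pair that leaves the data most likely. Kamvar, Klein and Manning (2002), henceforth KKM, connected the two approaches. Their result has four parts: Ward's method and single-link make maximum-likelihood merges, and complete-link and group-average maximize lower bounds on the likelihood.

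The original proof, which is the only one of the whole result that we know, handles each method separately. For complete-link it uses, without proof, the inequality of Jung (1901) between radius and diameter. For group-average it uses two identities for sums of squares and a chain of estimates involving cluster sizes. For single-link it joins two minimum spanning trees, a step that is not valid for arbitrary clusters.

Our main observation is that, in both the complete-link and the group-average model, the fitted scale of a cluster is *its linkage distance to the best single point*. Both likelihood bounds then follow from one fact: a maximum or mean over a set lies between its extreme values on the blocks of a partition. Geometry is needed only to sharpen the constants.

Several ingredients are known. The Ward argument is standard (Fraley & Raftery, 2000), and we do not shorten it. The edge count is the usual analysis of the greedy algorithm (Kruskal, 1956; Edmonds, 1971), whose connection to single-link is described by Gower and Ross (1969). Monotonicity of merge distances goes back to Johnson (1967) and Milligan (1979). The closest results to our Lemma 1 bound within-cluster distances by between-cluster distances: see Dasgupta and Laber (2024, Proposition 2.1) for complete-link, and Laber and Batista (2024, Theorem 3.1) for group-average. We obtain both comparisons from one induction and apply them to the likelihood. No cited result is assumed.

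Section 2 fixes notation. Sections 3.1 through 3.4 prove the four parts, numbered as in KKM, and section 3.5 treats the constants. Section 4 covers non-squared distances.

## 2. Model-Based Clustering

Let $X$ consist of $n$ points in $\mathbb R^d$, with repeated observations counted as distinct elements. A model assigns a classification likelihood $\mathcal L(\Theta;P)$ to parameters $\Theta$ and a partition $P$ of $X$. Put

$$J(P)=\sup_\Theta \mathcal L(\Theta;P).$$

Throughout, $A$ and $B$ are *any* two distinct clusters of $P$, and $P'$ is the result of merging them. A model-based method chooses the merge maximizing $J(P')$, or equivalently $\Delta J=J(P')/J(P)$ when $J(P)$ is finite. We state lower bounds for $J(P')$, since $J(P)$ can be infinite at the first step. Otherwise, division by $J(P)$ turns them into bounds on $\Delta J$. Negative powers of zero are read as $+\infty$.

A *stage* of an algorithm is a partition that it reaches from the singletons, with ties broken arbitrarily.

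For probability weights $p$ on a cluster, write $m_p=\sum_x p_xx$ and $V(p)=\sum_xp_x\|x-m_p\|^2$. Expanding the square gives, for every $z\in\mathbb R^d$,

$$\sum_x p_x\|x-z\|^2=V(p)+\|z-m_p\|^2. \tag{1}$$

With uniform weights on $C$, we write $m_C$ for the mean, $\operatorname{var}(C)$ for the variance, and $\operatorname{ESS}(C)=|C|\operatorname{var}(C)$.

## 3. Model-Based Interpretation of the Classical Algorithms

Each classical method merges a pair that minimizes the distance in the table below. Squaring the point distances does not change the choices of single-link or complete-link.

| Method | Distance between $A$ and $B$ | Model |
|---|---|---|
| Ward | $D_W=\operatorname{ESS}(A\cup B)-\operatorname{ESS}(A)-\operatorname{ESS}(B)$ | Isotropic gaussians |
| Single-link | $D_{SL}=\min_{A\times B}\lVert x-y\rVert^2$ | Branching random walks |
| Complete-link | $D_{CL}=\max_{A\times B}\lVert x-y\rVert^2$ | Equal-radius balls |
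| Group-average | $D_{GA}=\operatorname{mean}_{A\times B}\lVert x-y\rVert^2$ | Variance-limited configurations |

In each of Theorems 1–4, the right-hand side is a decreasing function of the distance, and the function is the same for all candidate merges. The classical method therefore maximizes it.

### 3.1. Ward's Method

In this model each cluster is gaussian, with its own mean and a common fixed covariance $\sigma^2I$.

**Theorem 1** *For every partition $P$,*

$$\log\Delta J=-\frac{D_W(A,B)}{2\sigma^2}.$$

**Proof:** By (1), the sample means are the best parameters. Hence

$$\log J(P)=-\frac{nd}2\log(2\pi\sigma^2)-\frac1{2\sigma^2}\sum_{C\in P}\operatorname{ESS}(C).$$

Subtract this from the same formula for $P'$. ∎

### 3.2. Single-Link Clustering

Here the parameter is a rooted spanning tree on each cluster. A root contributes a factor $1/n$ to the likelihood. Every other point contributes a gaussian density centered at its parent, with covariance $\sigma^2I$. As in KKM, no factor is included for the branching pattern.

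Give the edge $xy$ weight $\|x-y\|^2$, and let $W(P)$ be the least weight of a forest whose components are the clusters of $P$. A merge trades one root for one edge, so

$$\log\Delta J=\gamma-\frac{W(P')-W(P)}{2\sigma^2},\qquad \gamma=\log n-\frac d2\log(2\pi\sigma^2).$$

**Theorem 2** *At every stage $P$ of single-link,*

$$\log\Delta J=\gamma-\frac{D_{SL}(A,B)}{2\sigma^2}.$$

**Proof:** Let $P_0,\dots,P_j=P$ be the stages so far, and $h_1,\dots,h_j$ the merge distances. For $i\le j$, every forest on $X$ with $i$ edges weighs at least $h_1+\dots+h_i$. Indeed, at most $i-1$ of its edges fit inside the $n-i+1$ clusters of $P_{i-1}$. Some edge therefore joins two of those clusters and weighs at least $h_i$. Delete it and induct.

Taking a closest pair at each merge attains this bound, so $W(P)=h_1+\dots+h_j$. A forest for $P'$ consists of an edge from $A$ to $B$ and $j$ other edges. Thus $W(P')\ge W(P)+D_{SL}(A,B)$. Adding a shortest edge from $A$ to $B$ to an optimal forest for $P$ gives equality. ∎

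The restriction to stages, implicit in KKM, is necessary. For $P=\{\{0,4\},\{2\},\{5\}\}$ on the line, merging $\{0,4\}$ with $\{2\}$ lowers $W$ by $8$, while merging it with the closer cluster $\{5\}$ raises $W$ by $1$.

### 3.3. Complete-Link Clustering

The following lemma serves both this method and the next. Let $D$ be $D_{CL}$ or $D_{GA}$. Its formula makes sense for any two nonempty finite sets. In particular, $D(C,C)$ is taken over all of $C\times C$, including the pairs $(x,x)$. Define

$$\rho(P)=\max_{C\in P}\ \min_{z\in\mathbb R^d}D(C,\{z\}).$$

For complete-link, the inner minimum is the squared radius of the smallest ball containing $C$. For group-average, it is $\operatorname{var}(C)$, by (1).

**Lemma 1** *At every stage $P$ of the method with distance $D$,*

$$\rho(P')\ \le\ \max_{C\in P'}D(C,C)\ \le\ D(A,B).$$

**Proof:** If a set of pairs is cut into blocks, its maximum or mean lies between the smallest and largest of the corresponding values on the blocks. Cutting $C\times C$ into the blocks $C\times\{z\}$, $z\in C$, gives the first inequality.

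For the second, consider the symmetric table of values $D(C,C')$ for $C,C'\in P$, and let $h$ be its smallest off-diagonal entry. Suppose that every diagonal entry is at most $h$, as is true for singletons.

A merge pools entries of the table. Each new diagonal entry pools only old diagonal entries and copies of $D(A,B)\ge h$. It is therefore at most $D(A,B)$, as claimed. Each new off-diagonal entry pools only old off-diagonal entries, so it is at least $h$. The algorithm chooses a pair with $D(A,B)=h$, so the supposition holds again at the next stage. ∎

In the complete-link model, each cluster is sampled uniformly from a ball. The parameters are the centers and a common radius $r$. Let $\omega$ be the volume of the unit ball.

**Theorem 3** *At every stage $P$ of complete-link,*

$$J(P')\ge \omega^{-n}D_{CL}(A,B)^{-nd/2}.$$

**Proof:** The likelihood is $(\omega r^d)^{-n}$ if every cluster lies in its ball, and zero otherwise. Thus $J(P')=\omega^{-n}\rho(P')^{-nd/2}$. Apply Lemma 1. ∎

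### 3.4. Group-Average Clustering

In this model each cluster is uniform over the configurations of variance at most $v$, where $v$ is a common parameter.

The constraint is translation invariant, so we understand uniformity modulo translation. That is, the residuals $(x-m_C)_{x\in C}$ are uniform in a ball of radius $\sqrt{|C|v}$ and dimension $d(|C|-1)$. Their density is $c_{|C|}v^{-d(|C|-1)/2}$, for constants $c_m>0$ with $c_1=1$. Let $\kappa_k>0$ be the least value of $\prod_Cc_{|C|}$ over partitions into $k$ clusters. It depends only on $n$, $d$ and $k$.

**Theorem 4** *At every stage $P$ of group-average, with $k=|P|-1$,*

$$J(P')\ge\kappa_k\,D_{GA}(A,B)^{-d(n-k)/2}.$$

**Proof:** The likelihood is $\big(\prod_{C\in P'}c_{|C|}\big)v^{-d(n-k)/2}$ if $v\ge\rho(P')$, and zero otherwise. Thus $J(P')\ge\kappa_k\,\rho(P')^{-d(n-k)/2}$. Apply Lemma 1. ∎

KKM omit the factors $c_{|C|}$ and regard $J$ as a decreasing function $g$ of the largest cluster variance. With that convention, Lemma 1 gives $J(P')\ge g(D_{GA}(A,B))$.

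Theorems 3 and 4 also have versions for partitions that are not stages. The pooling step proves them with $D(A,B)$ replaced by $\max\{D(A,B),\max_{C\in P}D(C,C)\}$, and a closest pair still maximizes the resulting bounds.

### 3.5. Tightness of the Bounds

In their proofs, KKM also give constants. For group-average they bound the variance of the new cluster by $D_{GA}(A,B)$, which Lemma 1 does for every cluster. For complete-link they compare the radius $r$ with the diameter $w$ by $w/2\le r\le\beta w/2$, where $\beta\le\sqrt2$ and $\beta=1$ on the line.

The next result halves the first constant and gives the second with $\beta=\sqrt{2d/(d+1)}$. The idea of reaching Jung's inequality by maximizing a variance appears in Lim and McCann (2020), and the reduction of the support is Carathéodory's argument.

**Theorem 5** *At every stage of group-average, $\rho(P')\le\frac12D_{GA}(A,B)$. At every stage of complete-link,*

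$$\frac14D_{CL}(A,B)\ \le\ \rho(P')\ \le\ \frac{d}{2(d+1)}D_{CL}(A,B).$$

**Proof:** Fix $C\in P'$. Averaging (1) over $z\in C$ with weights $p$ gives

$$2V(p)=\sum_{x,y\in C}p_xp_y\|x-y\|^2. \tag{2}$$

Uniform weights give $\operatorname{var}(C)=\frac12D_{GA}(C,C)$, and Lemma 1 proves the first claim.

For complete-link, the lower bound holds because $A\cup B$ contains two points at distance $\sqrt{D_{CL}(A,B)}$.

For the upper bound, $V$ attains its maximum by compactness. Choose a maximizer $p$ with smallest support. By (1) and (2), moving a fraction $\varepsilon$ of all the mass to a point $y\in C$ changes the variance to

$$(1-\varepsilon)V(p)+\varepsilon(1-\varepsilon)\|y-m_p\|^2.$$

The derivative at $\varepsilon=0$ cannot be positive, so $\|y-m_p\|^2\le V(p)$. Hence $C$ lies in a ball of squared radius $V(p)$.

Suppose that the support has more than $d+1$ points. Then it carries real weights $q\ne0$ with $\sum q_x=0$ and $\sum q_xx=0$. Along $p+tq$ the mean is fixed, so $V$ is affine in $t$. It has an interior maximum at $t=0$, so it is constant. Increasing $t$ until a weight vanishes gives a maximizer with smaller support, a contradiction.

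Cauchy–Schwarz now gives $\sum p_x^2\ge1/(d+1)$. By (2) and Lemma 1,

$$2V(p)\le\Big(1-\sum_xp_x^2\Big)D_{CL}(C,C)\le\frac d{d+1}D_{CL}(A,B).\qquad ∎$$

Consequently, the inequalities in Theorems 3 and 4 are strict whenever $D(A,B)>0$. For $d=1$ the two complete-link bounds coincide, and complete-link makes exact maximum-likelihood merges.

On the vertices of a regular $d$-simplex with unit edges, the last merge has $D=1$ and $\rho=d/(2(d+1))$ for both methods. The upper constant for complete-link is therefore attained, and the constant $1/2$ cannot be lowered uniformly in $d$.

## 4. Extending the Interpretation to Non-Squared Group-Average

KKM leave open the problem of finding a model for ordinary group-average, whose distance is

$$D_1(A,B)=\operatorname{mean}_{A\times B}\|x-y\|.$$

The definition of $\rho$ suggests one. In the model of section 3.4, replace the variance by the mean absolute deviation

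$$\operatorname{dev}(C)=\min_z\ \operatorname{mean}_{x\in C}\|x-z\|.$$

**Theorem 6** *For this model there are constants $\kappa'_k>0$, depending only on $n$, $d$ and $k$, such that at every stage $P$ of non-squared group-average, with $k=|P|-1$,*

$$J(P')\ge\kappa'_k\,D_1(A,B)^{-d(n-k)}.$$

**Proof:** The deviation is the distance to the subspace of constant configurations, measured in the norm $\operatorname{mean}_x\|x\|$. It is therefore a norm on the configurations with mean zero. The volume of $\{\operatorname{dev}\le v\}$ is thus a finite positive multiple of $v^{d(|C|-1)}$. Taking the least product of normalizing constants, as in section 3.4, gives

$$J(P')\ge\kappa'_k\Big(\max_{C\in P'}\operatorname{dev}(C)\Big)^{-d(n-k)}.$$

The proof of Lemma 1 used only that the point dissimilarity is symmetric, nonnegative, and zero on pairs $(x,x)$. It therefore applies to $D_1$, and bounds this maximum by $D_1(A,B)$. ∎

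This supplies a model in the same lower-bound sense as Theorem 4. We do not claim that either form of group-average maximizes the likelihood itself.

## 5. Conclusion

The model-based interpretation of the four classical methods rests on three short arguments: the optimality of the sample mean, a count of edges in a forest, and the pooling of entries in a table of cluster distances. The last replaces the two separate geometric proofs for complete-link and group-average. Because it does not depend on the form of the dissimilarity, it covers non-squared group-average as well.
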